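\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dl}{{}_{c}D^{\alpha}_{-}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{\Large\bf Singular Sets of Minimizers for Convex Fractional
Variational Problems Containing Caputo Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
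\maketitle

\begin{abstract}
We consider Lagrangians containing a Riemann--Liouville integral, a classical
derivative and a Caputo derivative of order $\alpha\in(0,1)$. They are of
class $\CC^1$, jointly convex, and pointwise coercive of order $p>1$ in the
classical derivative. We prove that a compact subset of the open time interval
is the non-Lipschitz set of a minimizer of some such problem if and only if
its Bessel $(1-\alpha,p)$-capacity is zero. For Lagrangians that are also
regular in the sense of Bourdin, Odzijewicz and Torres, the same holds with
the $(1-\alpha,p^2/(p-1))$-capacity. In the latter class with $p=2$, all
minimizers are Lipschitz exactly when $\alpha<3/4$.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26A33; 49N60; 31C15.

\noindent{\bf Keywords:} fractional calculus; calculus of variations;
singular minimizers; Bessel capacity.

\section{Introduction}

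Fractional derivatives entered the calculus of variations with Riewe's work
on nonconservative mechanics \cite{Riewe}. Much of the subsequent literature
concerns necessary conditions (see \cite{OMT} for Lagrangians with both
classical and Caputo derivatives). Existence for such Lagrangians is due to
Bourdin, Odzijewicz and Torres \cite{BOT1}. They proved that
\begin{equation}\label{eq:func}
\LL(u)=\int_a^b L(u,I^\alpha_-u,\dot u,\Dl u,t)\,dt
\end{equation}
attains its infimum on a weakly closed subset of $\W^{1,p}$ if $\LL$ is
coercive there, $L(\cdot,t)$ is convex, and $L$ is \emph{regular}, an
integrability condition recalled in Definition~\ref{def:class}. In
\cite{BOT2} they treated more general operators and derived the
Euler--Lagrange equation under polynomial growth conditions. These results
place the minimizer in $\W^{1,p}$. They do not say how far this conclusion can
be improved.

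For a smooth superlinear Lagrangian $L(u,\dot u,t)$ with
$L_{\dot u\dot u}>0$ the answer is known. By Tonelli's partial regularity
theorem a minimizer is smooth outside a closed null set, and every closed null
set occurs, as shown by Ball and Mizel \cite{BM} and Davie \cite{Davie} (see
also \cite{Gratwick}). Joint convexity rules out these singularities (cf.\
\cite{CV}). In several variables, convex functionals of nonstandard growth can
have fractal singular sets \cite{FMM}, even of maximal dimension \cite{BDS}.
For mixed local and nonlocal problems there are regularity theorems
\cite{DFM,AB} and examples of Lavrentiev gaps \cite{Balci}, but their nonlocal
terms are of Gagliardo type and do not cover \eqref{eq:func}. We know of no
earlier description of the singular sets for \eqref{eq:func}.

We show that the Caputo derivative produces singularities in spite of joint
convexity, and we identify the compact subsets of $(a,b)$ that arise as
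singular sets. Our Lagrangians are $\CC^1$, jointly convex, and satisfy the
pointwise coercivity bound \eqref{eq:H}. With $p'=p/(p-1)$, the results are as
follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $L$ regular & no upper bound on $L$\\ \hline
$K$ is a singular set iff & $\capa_{1-\alpha,pp'}(K)=0$
 & $\capa_{1-\alpha,p}(K)=0$\\
all minimizers are Lipschitz iff & $\alpha<1-1/(pp')$ & $\alpha<1-1/p$\\
otherwise, the largest dimension is & $1-(1-\alpha)pp'$ & $1-(1-\alpha)p$
\end{tabular}
\end{center}
The examples are scalar, with time-dependent $\CC^\infty$ Lagrangians and
unique minimizers. The regular ones satisfy every hypothesis of the existence
theorem \cite[Theorem~3.3]{BOT1}. For regular $L$ and $\alpha>1-1/(pp')$ we
also find the best Sobolev exponent of minimizers, namely
$p(p-1)/(\alpha p-1)$.

Several ideas in the proofs are borrowed. Comparison with a regular extremal
on a short interval goes back to Tonelli (see \cite{CV}), and convex variations
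are a known substitute for upper growth conditions (see \cite{DM}). Adding to
the Lagrangian a smoothed corner that escapes to infinity near the singular
set is a device of \cite{CKOPW,Gratwick}. Inequality \eqref{eq:MV} is a
one-sided, two-exponent variant of the iterated potential inequality of Maz'ya
and Verbitsky \cite{MV}, and its proof uses Hedberg's splitting of scales
\cite{Hedberg}.

Section~\ref{sec:prelim} collects facts on fractional integrals and capacity.
The characterization is stated in Section~\ref{ssec:main}, and its two halves
are proved in Sections~\ref{ssec:reg} and~\ref{ssec:sing}.
Section~\ref{ssec:int} gives the Sobolev exponent, and the explicit example of
Section~\ref{sec:ex} shows that it is optimal.

\section{Preliminaries}\label{sec:prelim}

Fix $a<b$, $d\ge1$, $0<\alpha<1$, and put $\beta=1-\alpha$. We write
\begin{itemize}
\item $\L^r$ and $\W^{1,r}$ for the Lebesgue and Sobolev spaces on $(a,b)$,
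and $\W^{1,p}_a=\{u\in\W^{1,p}:u(a)=u_0\}$ for a given $u_0$;
\item $\CC^\infty_c$ for the smooth functions with compact support in $(a,b)$;
\item $|\cdot|$ for the Euclidean norm and for Lebesgue measure;
\item $\mathcal M$ for the uncentered Hardy--Littlewood maximal operator,
which is bounded on $\L^r(\R)$ for $r>1$.
\end{itemize}
Elements of $\L^r$ are extended by zero to $\R$. The Riemann--Liouville
integrals of order $\gamma>0$ are
\[
I^\gamma_-f(t)=\int_{-\infty}^t\frac{(t-y)^{\gamma-1}}{\Gamma(\gamma)}f(y)\,dy,
\qquad
I^\gamma_+f(t)=\int_t^{\infty}\frac{(y-t)^{\gamma-1}}{\Gamma(\gamma)}f(y)\,dy .
\]
We abbreviate $I_\pm=I^\beta_\pm$ and $k(t)=t^{\beta-1}/\Gamma(\beta)$. The
Caputo derivative is then $\Dl u=I_-\dot u$.

By Fubini's theorem, $I^\gamma_-I^\delta_-=I^{\gamma+\delta}_-$, and
$\int g\cdot I_-f=\int f\cdot I_+g$ whenever $\int|f|\,I_+|g|<\infty$. If
$f\ge0$, then $I_\pm f$ is lower semicontinuous by Fatou's lemma. If the
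extension of $f\in\L^1$ is smooth near a point, so is $I_\pm f$. Also,
$I_\pm\one_Z\le C|Z|^\beta$ for measurable $Z$.

\begin{proposition}[see {\cite[\S\S2--3]{SKM}}]\label{prop:I}
For a bounded interval $J$ and $1\le r\le\infty$,
\[
\|I_\pm(\one_Jf)\|_{\L^r(J)}\le C|J|^\beta\|f\|_{\L^r(J)} .
\]
If $1/\beta<r\le\infty$, then $I_\pm:\L^r\to\CC([a,b])$ is compact. If
$1<r<1/\beta$, then $I_\pm:\L^r\to\L^{r/(1-\beta r)}$ is bounded, with a norm
locally bounded in $r$.
\end{proposition}

For $1<m<\infty$, let $\capa_{\beta,m}$ be the Bessel capacity on $\R$. We use
only its null sets, so the first item below may be taken as a definition.

\begin{proposition}[see {\cite[\S\S2.3, 2.6, 5.1]{AH}}]\label{prop:cap}
Let $N\subset[a,b]$.
\begin{itemize}
\item $\capa_{\beta,m}(N)=0$ if and only if some $0\le f\in\L^m(\R)$ satisfies
\[
\int_{|y-t|<1}|y-t|^{\beta-1}f(y)\,dy=\infty\quad\text{for all }t\in N.
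\]
The radius $1$ can be replaced by any positive number.
\item A point has zero capacity if and only if $\beta m\le1$.
\item If $\beta m<1$ and $\mathcal H^{1-\beta m}(N)<\infty$, then
$\capa_{\beta,m}(N)=0$.
\item If $\beta m\le1$ and $N$ is compact with $\capa_{\beta,m}(N)=0$, then
$N$ has Hausdorff dimension at most $1-\beta m$. In particular, $|N|=0$.
\end{itemize}
\end{proposition}

\section{Main Results}

Let $1<p<\infty$. For $u\in\W^{1,p}$ with values in $\R^d$, put
$X[u]=(u,I^\alpha_-u,\dot u,\Dl u)$, so that $\LL(u)=\int_a^bL(X[u],t)\,dt$.
The gradient of $L(x_1,x_2,x_3,x_4,t)$ in $x_i$ is denoted by $\partial_iL$.

\subsection{A Davie-type Theorem}\label{ssec:main}

\begin{definition}\label{def:class}
A Lagrangian $L\in\CC^1((\R^d)^4\times[a,b])$ is \emph{admissible} if
$L(\cdot,t)$ is convex for every $t$ and, for some $c_0,c_1>0$,
\begin{equation}\label{eq:H}
L(x,t)\ge c_0|x_3|^p-c_1\bigl(1+|x_1|^p+|x_2|^p+|x_4|^p\bigr).
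\end{equation}
As in \cite{BOT1}, $L$ is \emph{regular} if, along $(X[\psi],t)$ for every
$\psi\in\W^{1,p}$, one has $L,\partial_1L\in\L^1$ and
$\partial_2L,\partial_3L,\partial_4L\in\L^{p'}$.
\end{definition}

The coercivity criterion of \cite[Proposition~3.7]{BOT1} implies
\eqref{eq:H}. For admissible $L$, the functional $\LL$ maps $\W^{1,p}$ into
$(-\infty,+\infty]$.

\begin{definition}
A function $u\in\W^{1,p}$ is a \emph{minimizer} if $\LL(u)<\infty$ and
$\LL(u)\le\LL(\psi)$ for all $\psi\in\W^{1,p}$ that agree with $u$ at $a$ and
$b$. Its \emph{singular set} $\Sigma(u)$ is the compact set of points that
have no neighborhood in $[a,b]$ on which $u$ is Lipschitz.
\end{definition}

This definition includes the minimizers on $\W^{1,p}_a$.

\begin{theorem}[Characterization of singular sets]\label{thm:main}
Let $1\le q<\infty$.
\begin{itemize}
\item[(i)] If $L$ is admissible and $u$ is a minimizer with
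$\partial_4L(X[u],t)\in\L^q$, then
\[
\capa_{1-\alpha,pq}(\Sigma(u))=0 .
\]
For $q=1$ the assumption on $\partial_4L$ always holds.
\item[(ii)] Let $K\subset(a,b)$ be compact with $\capa_{1-\alpha,pq}(K)=0$,
and let $d=1$. There is an admissible Lagrangian $L=L(x_3,x_4,t)$ such that
\begin{itemize}
\item[(a)] $L$ is of class $\CC^\infty$, $L\ge|x_3|^p$ and $\partial_3^2L>0$;
\item[(b)] along every $\psi\in\W^{1,p}$ one has $L\in\L^1$,
$\partial_3L\in\L^{p'}$ and $\partial_4L\in\L^q$;
\item[(c)] $\LL$ has a unique minimizer $u$ on $\W^{1,p}_a$; it is
$\CC^\infty$ on $[a,b]\setminus K$, and $\dot u(t)\to+\infty$ as
$0<\dist(t,K)\to0$. Thus $\Sigma(u)=K$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider either the class of regular admissible Lagrangians, with $m=pp'$, or
the class of all admissible Lagrangians, with $m=p$. In each class,
\begin{itemize}
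\item a compact set $K\subset(a,b)$ is the singular set of some minimizer if
and only if $\capa_{1-\alpha,m}(K)=0$;
\item all minimizers are Lipschitz on $[a,b]$ if and only if $\alpha<1-1/m$;
\item if $\alpha\ge1-1/m$, the largest Hausdorff dimension of a singular set
is $1-(1-\alpha)m$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $q=p'$ or $q=1$, together with
Proposition~\ref{prop:cap}. The largest dimension is attained by a point if
$\beta m=1$, and by a self-similar Cantor set of dimension $1-\beta m$ if
$\beta m<1$. For $d>1$, use the scalar Lagrangian in the first coordinate and
add $(1+\xi^2)^{p/2}$ for each other coordinate $\xi$ of $x_3$.
\end{proof}

\subsection{Sufficient Condition for a Minimizer to be Locally Lipschitz}
\label{ssec:reg}

Here $L$ is admissible and $u$ is a minimizer. Constants may depend on both.
Put $X=X[u]$ and
\[
v=\dot u,\quad w=I_-v,\quad Y=(Y_1,Y_2,P,g)=\nabla_xL(X,t),\quad
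W=I_-|v|,\quad G=I_+|g| .
\]
Let $F(\xi,\omega,t)=L(u(t),I^\alpha_-u(t),\xi,\omega,t)$. This function is
convex in $(\xi,\omega)$, and it is continuous together with its gradient
$\nabla F=(F_\xi,F_\omega)$. From \eqref{eq:H} and
$F(0,0,t)\ge F(v,w,t)-P\cdot v-g\cdot w$ we get
\begin{equation}\label{eq:point}
c_0|v|^p\le P\cdot v+g\cdot w+C(1+|w|^p)\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:EL}
The functions $Y$ and $Y\cdot X$ are integrable, and $P=A-I_+g$ a.e.\ for some
continuous $A$ on $[a,b]$. Moreover,
\begin{equation}\label{eq:VI}
\int_a^b(P-A)\cdot\zeta+g\cdot I_-\zeta\,dt\ge0
\end{equation}
whenever $\zeta\in\L^p$ and both $\zeta+\one_Jv$ and $I_-\zeta+\one_Jw$ belong
to $\L^\infty$ for some, possibly empty, interval $J$.
\end{lemma}

\begin{proof}
Let $\psi$ have the end values of $u$, with $\LL(\psi)<\infty$. As
$\theta\downarrow0$, the quotients
$\theta^{-1}[L(X+\theta(X[\psi]-X),t)-L(X,t)]$ decrease to
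$Y\cdot(X[\psi]-X)$. For $0<\theta\le1$ they are integrable with nonnegative
integrals. By monotone convergence,
\begin{equation}\label{eq:first}
Y\cdot(X[\psi]-X)\in\L^1,\qquad\int_a^bY\cdot(X[\psi]-X)\,dt\ge0 .
\end{equation}
This applies to the affine function $\bar u$ with the end values of $u$, since
$\bar X=X[\bar u]$ is bounded. Convexity gives
\[
|Y|\le Y\cdot(X-\bar X)+\max_{|e|\le1}L(\bar X+e,t)-L(X,t).
\]
Hence $Y\in\L^1$, and then $Y\cdot X\in\L^1$.

Let $\zeta$ be as in the statement, let $\bar\zeta$ be its mean, and put
$\varphi(t)=\int_a^t(\zeta-\bar\zeta)$. Then $B=X[\varphi]+\one_JX$ is
bounded. For $0<\eps\le1$ and $\psi=u+\frac12(\varphi+\eps(\bar u-u))$ we have
\[
X[\psi]=(1-\vartheta)X+\vartheta\,\frac{B+\eps\bar X}{\one_J+\eps},
\qquad\vartheta=\frac{\one_J+\eps}{2}\in(0,1].
\]
This is a convex combination of $X$ and a bounded function, so
$\LL(\psi)<\infty$. Letting $\eps\to0$ in \eqref{eq:first} gives
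$\int_a^bY\cdot X[\varphi]\,dt\ge0$. By Fubini's theorem this is
\eqref{eq:VI}, with
\[
A_0(t)=\int_t^b(Y_1+I^\alpha_+Y_2),\qquad
A=\frac1{b-a}\int_a^b(P+A_0+I_+g)-A_0 .
\]
Taking $J=\emptyset$ and $\pm\zeta\in\L^\infty$ yields $P=A-I_+g$.
\end{proof}

Call $(s,\tau)$ a \emph{good interval} if it meets $[a,b]$ and
$W(s)+W(\tau)+G(\tau)<\infty$. On $J=[s,\tau]\cap[a,b]$ define
\[
y=I_-(\one_{(-\infty,s)}v),\qquad z=A-I_+(\one_{(\tau,\infty)}g).
\]
These functions carry the influence of the past and of the future on $J$. They
are continuous on $J$ by dominated convergence, with $|y|\le W(s)$ and
$|z|\le\|A\|_{\L^\infty}+G(\tau)$. Also, $w=y+I_-(\one_Jv)$ on $J$.

Let $\tilde v\in\L^\infty(J)$ and $\tilde w=y+I_-(\one_J\tilde v)$. The
function $\zeta=\one_J(\tilde v-v)$ is allowed in \eqref{eq:VI}, because
$I_-\zeta$ equals $\tilde w-w$ on $J$ and is bounded by $C+W(\tau)$ to the
right of $J$. Since $G(\tau)<\infty$, Fubini's theorem applies to the part of
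the integral beyond $\tau$, and we obtain
\begin{equation}\label{eq:loc}
\int_J(P-z)\cdot(\tilde v-v)+g\cdot(\tilde w-w)\,dt\ge0 .
\end{equation}

\begin{lemma}\label{lem:cacc}
There are $\rho_*,C>0$ such that, for every good interval with
$\tau-s\le\rho_*$,
\[
\int_J|v|^p\le C|J|\bigl(1+W(s)^p+G(\tau)^{p'}\bigr)+CW(s)\int_J|g| .
\]
\end{lemma}

\begin{proof}
Taking $\tilde v=0$ in \eqref{eq:loc} and using \eqref{eq:point}, we get
\[
c_0\int_J|v|^p\le\int_J|z||v|+|g||y|+C(1+|w|^p)\,dt .
\]
By Proposition~\ref{prop:I},
$\int_J|w|^p\le C|J|W(s)^p+C|J|^{\beta p}\int_J|v|^p$. Apply Young's
inequality to $|z||v|$ and absorb the terms containing $v$.
\end{proof}

\begin{lemma}\label{lem:eps}
For every $R>0$ there is $\delta>0$ with the following property. If
$(s,\tau)$ is a good interval with $W(s)\le R$ and
$(\tau-s)^\beta(1+G(\tau))^{p'-1}\le\delta$, then $v\in\L^\infty(J)$.
\end{lemma}

\begin{proof}
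We build bounded approximate extremals on $J$ with the data $y,z$, and compare
them with $u$. For $0<\eps\le1$, let $V=V(\pi,\omega,t)$ be the unique minimum
point of $\xi\mapsto F(\xi,\omega,t)+\frac\eps2|\xi|^2-\pi\cdot\xi$. With
derivatives taken at $(V,\omega,t)$, we have $F_\xi+\eps V=\pi$, and so
$F_\xi\cdot V\le|\pi||V|$. For $|\omega|\le R+1$ and $|e|\le1$, convexity
gives
\[
C_R\ge F(0,\omega+e,t)\ge F(V,\omega,t)-|\pi||V|+F_\omega\cdot e .
\]
By \eqref{eq:H} and Young's inequality,
\begin{equation}\label{eq:ham}
|V|^p+|F_\omega|\le C_R(1+|\pi|^{p'})
\end{equation}
uniformly in $\eps$. Being unique and locally bounded, $V$ is continuous in
$(\pi,\omega,t)$.

Put $M=1+\|A\|_{\L^\infty}+G(\tau)$. On the set of continuous pairs
$(\omega,\pi)$ on $J$ with $|\omega|\le R+1$ and $|\pi|\le2M$, consider the map
\[
(\omega,\pi)\longmapsto\bigl(y+I_-(\one_JV),\ z-I_+(\one_JF_\omega)\bigr).
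\]
It is continuous and compact. By \eqref{eq:ham}, $|V|\le C_RM^{p'-1}$ and
$|F_\omega|\le C_RM^{p'}$. So the set is mapped into itself when
$|J|^\beta M^{p'-1}$ is small enough, and this fixes $\delta$. Schauder's
theorem gives a fixed point $(\tilde w,\pi)$. Put $\tilde v=V(\pi,\tilde w,t)$
and $(\tilde P,\tilde g)=\nabla F(\tilde v,\tilde w,t)$. Then $\tilde v$ and
$\tilde w$ are bounded uniformly in $\eps$, and on $J$
\[
\tilde w-w=I_-(\one_J(\tilde v-v)),\qquad
\tilde P+\eps\tilde v-z=-I_+(\one_J\tilde g).
\]
By Fubini's theorem,
$\int_J(\tilde P+\eps\tilde v-z)\cdot(\tilde v-v)
+\tilde g\cdot(\tilde w-w)\,dt=0$. Subtracting \eqref{eq:loc}, we find
\[
\int_J(\tilde P-P)\cdot(\tilde v-v)+(\tilde g-g)\cdot(\tilde w-w)\,dt
\le-\eps\int_J\tilde v\cdot(\tilde v-v)\,dt=O(\eps).
\]
The integrand on the left is nonnegative by convexity. Hence it tends to zero
a.e.\ along a sequence $\eps\to0$.

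Fix a time $t$ of convergence. Write $x=(v(t),w(t))$, and let $\tilde x$ be a
limit point of $(\tilde v(t),\tilde w(t))$ along that sequence. Omitting $t$,
we have $(\nabla F(\tilde x)-\nabla F(x))\cdot(\tilde x-x)=0$. By convexity
this forces $F(\tilde x)=F(x)+\nabla F(x)\cdot(\tilde x-x)$. So $\tilde x$
minimizes $x'\mapsto F(x')-\nabla F(x)\cdot x'$, and
$\nabla F(x)=\nabla F(\tilde x)$. Since $\tilde x$ lies in a ball independent
of $t$, the functions $P$ and $g$ are bounded on $J$.

Now \eqref{eq:point} gives $|v|\le C(1+|w|)\le C'(1+I_-(\one_J|v|))$ a.e.\ on
$J$. Iterating, we get $|v|\le C_n(1+I_-^{n\beta}(\one_J|v|))$, and the
right-hand side is bounded once $n\beta\ge1$.
\end{proof}

For $t_0\in[a,b]$ and $n\ge0$, let $\rho_n=2^{-n}(b-a)$,
$B_n=(t_0-\rho_n,t_0+\rho_n)$, and
\[
e_n=\rho_n^{\beta-1}\int_{B_n}|v|,\qquad
\nu_n=\rho_n^{\beta p-1}\int_{B_n}|g| .
\]

\begin{proposition}\label{prop:crit}
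Each of the following conditions implies $t_0\notin\Sigma(u)$:
\begin{itemize}
\item[(1)] $\sum_ne_n<\infty$ and $\nu_n\to0$;
\item[(2)] $\sum_n\nu_n^{1/p}<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For $0\le f\in\L^1$ and $n\ge1$,
\[
\frac1{\rho_n}\int_{B_n}I_\pm f\le C\sum_{j\le n}\rho_j^{\beta-1}\int_{B_j}f .
\]
Indeed, Proposition~\ref{prop:I} handles $\one_{B_{n-1}}f$, and for $j\le n-2$
the set $B_j\setminus B_{j+1}$ is at distance at least $\rho_j/4$ from $B_n$.
Put
\[
S_n=1+\sum_{j\le n}e_j,\qquad
\bar\nu_n=\sum_{j\le n}2^{-(n-j)\beta(p-1)}\nu_j .
\]
Taking $f=|v|$ and $f=|g|$, we find good intervals $(s_n,\tau_n)$ with
$B_{n+1}\subset(s_n,\tau_n)\subset B_n$ and
\begin{equation}\label{eq:good}
W(s_n)\le CS_n,\qquad\rho_n^{\beta(p-1)}G(\tau_n)\le C\bar\nu_n .
\end{equation}

Under (1), the sequence $S_n$ is bounded and $\bar\nu_n\to0$. Since
$(p-1)(p'-1)=1$, Lemma~\ref{lem:eps} applies to $(s_n,\tau_n)$ for large $n$.
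Thus $t_0\notin\Sigma(u)$.

Under (2), we have $\sum\bar\nu_n^{1/p}\le C\sum\nu_n^{1/p}<\infty$, and so
$\sum\bar\nu_n^{p'-1}<\infty$ because $p'-1>1/p$. For large $n$, H\"older's
inequality, Lemma~\ref{lem:cacc} and \eqref{eq:good} give
\[
e_{n+1}^p\le C\rho_n^{\beta p-1}\int_{s_n}^{\tau_n}|v|^p
\le C\bigl(\rho_n^{\beta p}S_n^p+\bar\nu_n^{p'}+\nu_nS_n\bigr).
\]
Hence
$S_{n+1}\le\bigl(1+C(\rho_n^\beta+\bar\nu_n^{p'-1}+\nu_n^{1/p})\bigr)S_n$. The
product of these factors converges, so (1) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $q>1$. Then $f=(\mathcal M|g|)^{1/p}\in\L^{pq}(\R)$, and
$\nu_n^{1/p}\le C\rho_n^\beta f(t)$ for all $t\in B_n$. Averaging over
$B_n\setminus B_{n+1}$ and summing, we get
\[
\sum_n\nu_n^{1/p}\le C\int_{B_0}|t-t_0|^{\beta-1}f(t)\,dt .
\]
By Proposition~\ref{prop:crit}(2), the integral diverges for every
$t_0\in\Sigma(u)$. Therefore $\capa_{\beta,pq}(\Sigma(u))=0$.

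Let $q=1$. Lemma~\ref{lem:EL} gives $g\in\L^1$. Since $v\in\L^p$ and
$\sum_ne_n\le C\int|t-t_0|^{\beta-1}|v(t)|\,dt$, the series converges outside
a set of zero $(\beta,p)$-capacity. If $\beta p\ge1$, then $\nu_n\to0$ at
every point. If $\beta p<1$, then $\nu_n\to0$ outside an
$\mathcal H^{1-\beta p}$-null set, as is true for any integrable function
\cite[\S2.4.3]{EG}. That set also has zero capacity by
Proposition~\ref{prop:cap}. We conclude with Proposition~\ref{prop:crit}(1).
\end{proof}

\subsection{Sufficient Condition for a Set to be Singular}\label{ssec:sing}

Now $d=1$. Let $\Phi(\xi)=(1+\xi^2)^{p/2}$, so that $\Phi''>0$. Fix a convex
$\phi\in\CC^\infty(\R)$ with $\phi=0$ on $(-\infty,-1]$ and $\phi'=1$ on
$[0,\infty)$. We first reduce the construction to the choice of two functions.

\begin{lemma}\label{lem:real}
Let $K\subset[a,b]$ be a compact null set. Let $0\le v\in\L^p$ and
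$0\le g\in\L^q$, with $I_+g\in\L^{p'}$, and put $w=I_-v$ and
$Q=I_+g+\Phi'(v)$. Assume that $v,w,g,Q$ are $\CC^\infty$ on
$[a,b]\setminus K$ and that
\begin{equation}\label{eq:escape}
\frac{gw-Qv}{1+g+Q}\longrightarrow+\infty\quad\text{as }0<\dist(t,K)\to0 .
\end{equation}
Define $L=\Phi(x_3)$ for $t\in K$ and, for $t\notin K$,
\begin{equation}\label{eq:Lag}
L(x_3,x_4,t)=\Phi(x_3)+\phi\bigl(g(t)(x_4-w(t))-Q(t)(x_3-v(t))\bigr).
\end{equation}
Then $L$ is admissible and satisfies (a) and (b) of
Theorem~\ref{thm:main}(ii), and $u(t)=u_0+\int_a^tv$ is the unique minimizer
of $\LL$ on $\W^{1,p}_a$.
\end{lemma}

\begin{proof}
If $|x_3|,|x_4|\le R$, the argument of $\phi$ is at most $R(g+Q)-(gw-Qv)$. By
\eqref{eq:escape}, this is below $-1$ for $t$ close to $K$. There
$L=\Phi(x_3)$, so $L$ is $\CC^\infty$. Convexity and the rest of (a) are
clear.

Let $\psi\in\W^{1,p}$. We have $Q\in\L^{p'}$ and
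$\int gI_-|\dot\psi-v|=\int|\dot\psi-v|I_+g<\infty$. Since
$0\le\phi(\ell)\le1+|\ell|$ and $0\le\phi'\le1$, property (b) follows.

Along $u$ the argument of $\phi$ vanishes a.e., so $\partial_3L=-I_+g$ and
$\partial_4L=g$. Therefore
\[
\LL(\psi)-\LL(u)\ge\int_a^b-(\dot\psi-v)I_+g+g\,I_-(\dot\psi-v)\,dt=0 .
\]
As $\Phi$ is strictly convex, the inequality is strict unless $\dot\psi=v$
a.e.
\end{proof}

To obtain \eqref{eq:escape} we shall make $w$ infinite on $K$ while keeping
$Qv\le Cg$ near $K$. The next lemma provides the building blocks.

\begin{lemma}\label{lem:block}
Let $K\subset(a,b)$ be nonempty and compact, with $\capa_{\beta,pq}(K)=0$.
There are $c_*,C_*>0$ such that, for every $\eps>0$, some
$0\le\lambda\in\CC^\infty_c$ supported within distance $\eps$ of $K$ satisfies
\begin{itemize}
\item $\|\lambda\|_{\L^{p'q}}\le\eps$;
\item $\lambda\ge1$ and $I_-(\lambda^{p'-1})\ge c_*$ on $K$;
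\item $I_+(\lambda^{p'})\le C_*\lambda+\eps$ on $[a,b]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m=pq$ and $2d_0=\dist(K,\{a,b\})$. We may assume $\eps<d_0$. Below, $c$
and $C$ depend only on $\beta$, $p$, $q$, $b-a$ and $d_0$.

\emph{Step 1: an approximate equilibrium function.} Take $f$ from
Proposition~\ref{prop:cap} for $N=K$, and let
$h_0=\one_{(a,b)}\mathcal Mf\in\L^m$. For $t\in K$,
\begin{align*}
I_-h_0(t)&\ge c\int_0^{d_0}\rho^{\beta-2}\int_{|y-t|<\rho}f(y)\,dy\,d\rho\\
&\ge c\int_{|y-t|<d_0/2}|y-t|^{\beta-1}f(y)\,dy=\infty .
\end{align*}
We normalize $h_0$ so that $\|h_0\|_{\L^m}=1$. Let
$0<\sigma<\min\{1/2,\eps/4\}$. By lower semicontinuity there is
$\ell\in(0,\sigma)$ such that $\sigma I_-h_0\ge1$ on
$U=\{t:\dist(t,K)\le\ell\}$. Let $h$ minimize on $\L^m$ the coercive, strictly
convex $\CC^1$ functional
\begin{equation}\label{eq:pen}
\int_a^b|h|^m+\frac1\ell\int_U(1-I_-h)_+^m .
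\end{equation}
Comparison with $|h|$ shows that $h\ge0$, and comparison with $\sigma h_0$
shows that \eqref{eq:pen} is at most $\sigma^m$. The Euler equation is
\[
h^{m-1}=I_+\mu\ \text{ on }[a,\infty),\qquad
\mu=\ell^{-1}\one_U(1-I_-h)_+^{m-1}.
\]
Since $\mu$ is bounded, $h$ and $I_-h$ are continuous on $[a,\infty)$. Hence
\begin{equation}\label{eq:supp}
I_-h\le1\quad\text{on }S=\operatorname{supp}\mu\subset U .
\end{equation}

For $t\in K$, the bound on \eqref{eq:pen} and H\"older's inequality give
$\ell^{-1}\int_{t-\ell}^tI_-h\ge1-\sigma$. On the other hand,
$s^\beta-(s-\ell)_+^\beta\le\ell s^{\beta-1}$ for $s>0$, which implies
$\ell^{-1}\int_{t-\ell}^tI_-h\le\beta^{-1}I_-h(t)$. Thus
\begin{equation}\label{eq:low}
\|h\|_{\L^m}\le\sigma,\qquad I_-h\ge\beta/2\ \text{ on }K .
\end{equation}

\emph{Step 2: a pointwise inequality.} We claim that
\begin{equation}\label{eq:MV}
I_+(h^p)\le Ch^{p-1}\quad\text{on }[a,b].
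\end{equation}
Fix $x\in[a,b]$ and let $\eta=h(x)$. If $\eta=0$, then $\mu$ and $h$ vanish
a.e.\ to the right of $x$, and the claim holds at $x$. Let $\eta>0$, and define
\[
M(\rho)=\frac1\rho\int_x^{x+2\rho}\mu,\qquad
T(\rho)=\int_{x+2\rho}^\infty k(y-x)\mu(y)\,dy .
\]
Because $I_+\mu(x)=\eta^{m-1}$, we have
\begin{equation}\label{eq:small}
T(\rho)\le\eta^{m-1},\qquad
\int_0^\infty\rho^{\beta-1}M(\rho)\,d\rho\le C\eta^{m-1}.
\end{equation}
For $0<\rho\le2(b-a)$ we also have
\begin{equation}\label{eq:large}
M(\rho)\le C\rho^{-\beta m},\qquad T(\rho)\le C\rho^{-\beta(m-1)} .
\end{equation}
Indeed, if $M(\rho)>0$, let $z_1$ be the least point of $S\cap[x,x+2\rho]$.
The interval $(z_1-\min\{\rho,d_0\},z_1)$ lies in $(a,b)$, has length at least
$c\rho$, and on it $h^{m-1}\ge k(3\rho)\rho M(\rho)$. By \eqref{eq:supp},
\[
1\ge I_-h(z_1)\ge c\rho^\beta\bigl(\rho^\beta M(\rho)\bigr)^{1/(m-1)} .
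\]
If $T(\rho)>0$, let $z_2$ be the least point of $S\cap[x+2\rho,\infty)$. Then
$h^{m-1}\ge T(\rho)$ on $(x,z_2)$, so
$1\ge I_-h(z_2)\ge c\rho^\beta T(\rho)^{1/(m-1)}$. This proves
\eqref{eq:large}.

Let $\mu_1=\one_{(x,x+2\rho)}\mu$ and $m'=m/(m-1)$. On $(x,x+\rho)$ we have
$h^{m-1}\le I_+\mu_1+2T(\rho)$. Using \eqref{eq:supp} again,
\[
\int_x^{x+\rho}(I_+\mu_1)^{m'}\le\int h\,I_+\mu_1=\int\mu_1I_-h
\le\rho M(\rho).
\]
So the mean of $h^m$ over $(x,x+\rho)$ is at most $C(M(\rho)+T(\rho)^{m'})$.
Note that $M^{1/q}\le\eta^p+\eta^{p-m}M$ for all $M\ge0$, as one sees by
separating the cases $M\le\eta^m$ and $M>\eta^m$. H\"older's inequality,
\eqref{eq:small} and \eqref{eq:large} now give, for $0<\rho\le2(b-a)$,
\begin{align*}
\frac1\rho\int_x^{x+\rho}h^p
&\le C\bigl(M(\rho)^{1/q}+T(\rho)^{p/(m-1)}\bigr)\\
&\le C\min\bigl\{\eta^p+\eta^{p-m}M(\rho),\ \rho^{-\beta p}\bigr\}.
\end{align*}
Splitting at $\bar\rho=\eta^{-1/\beta}$, we obtain
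\begin{align*}
I_+(h^p)(x)
&\le C\int_0^{2(b-a)}\rho^{\beta-2}\int_x^{x+\rho}h(y)^p\,dy\,d\rho\\
&\le C\int_0^{\bar\rho}\rho^{\beta-1}\bigl(\eta^p+\eta^{p-m}M(\rho)\bigr)d\rho
+C\int_{\bar\rho}^\infty\rho^{\beta-1-\beta p}\,d\rho\le C\eta^{p-1},
\end{align*}
which is \eqref{eq:MV}.

\emph{Step 3: smoothing.} Let $\theta>0$. If $t\in[a,b]$ and
$\dist(t,K)\ge\eps/2$, then $[t,t+\eps/4]$ misses $S$. So $h$ is nondecreasing
on this interval, and $h(t)^m\le4\sigma^m/\eps$. For small $\sigma$, the
continuous function $(h^{p-1}-\theta)_+$ is therefore supported within
distance $\eps/2$ of $K$. A sufficiently fine mollification of it gives
$\lambda^0\in\CC^\infty_c$, supported within distance $\eps$ of $K$, with
\[
0\le\lambda^0\le h^{p-1}\le\lambda^0+2\theta .
\]
By \eqref{eq:low} and \eqref{eq:MV}, we have
$\|\lambda^0\|_{\L^{p'q}}\le\sigma^{p-1}$ and
\[
I_-\bigl((\lambda^0)^{p'-1}\bigr)\ge c-C\theta^{p'-1}\ \text{ on }K,\qquad
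I_+\bigl((\lambda^0)^{p'}\bigr)\le C(\lambda^0+2\theta)\ \text{ on }[a,b].
\]
Since $|K|=0$, there is $\lambda^1\in\CC^\infty_c$ with $0\le\lambda^1\le1$
and $\lambda^1=1$ on $K$, whose support lies within distance $\eps$ of $K$ and
has measure at most $\theta$. Then $I_+((\lambda^1)^{p'})\le C\theta^\beta$.
The function $\lambda=\lambda^0+\lambda^1$ has the required properties if we
choose first $\theta$ and then $\sigma$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $K$ is empty, take $L=\Phi(x_3)$. Otherwise put $\Lambda_0=1$ and
$\Lambda_n=\Lambda_{n-1}+\lambda_n$, where $\lambda_n$ is given by
Lemma~\ref{lem:block} with $\eps=\eps_n$ chosen as follows. The function
$\Lambda_{n-1}$ is bounded, so there is $D_n$ such that
\[
|(x+y)^e-x^e-y^e|\le\tfrac12y^e+D_n\one_{\{y>0\}}
\]
for $e\in\{p'-1,p'\}$, $1\le x\le\max\Lambda_{n-1}$ and $y\ge0$. Take
$\eps_n\le2^{-n}$ so small that the set $Z_n=\{t:\dist(t,K)\le\eps_n\}$
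satisfies $D_nI_\pm\one_{Z_n}\le2^{-n}$. Then
\begin{align*}
I_+(\Lambda_n^{p'}-\Lambda_{n-1}^{p'})
&\le\tfrac32C_*\lambda_n+3\cdot2^{-n}&&\text{on }[a,b],\\
I_-(\Lambda_n^{p'-1}-\Lambda_{n-1}^{p'-1})
&\ge\tfrac12c_*-2^{-n}&&\text{on }K .
\end{align*}
The sum $\Lambda=1+\sum_n\lambda_n$ belongs to $\L^{p'q}$. It is locally
finite off $K$, equals $1$ near $a$ and $b$, and tends to $+\infty$ at $K$.
Define
\[
v=\Lambda^{p'-1}-1\in\L^{pq},\qquad g=\Lambda^{p'}-1\in\L^q .
\]
Then $v$, $g$, $w=I_-v$ and $Q=I_+g+\Phi'(v)$ are smooth off $K$. Summing the
two inequalities above gives
\[
I_+g\le C\Lambda\ \text{ on }[a,b],\qquad w=+\infty\ \text{ on }K .
\]
Thus $I_+g\in\L^{p'}$ and $Q\le C\Lambda$. Consequently $Qv$ and $1+g+Q$ are
at most $C\Lambda^{p'}$, whereas $g\ge\frac12\Lambda^{p'}$ near $K$. By lower
semicontinuity, $w(t)\to+\infty$ as $\dist(t,K)\to0$. This proves
\eqref{eq:escape}, and Lemma~\ref{lem:real} completes the proof.
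\end{proof}

\subsection{Integrability of the Derivative}\label{ssec:int}

Above the Lipschitz threshold, regularity of $L$ still gives a gain over
$\W^{1,p}$.

\begin{proposition}\label{prop:int}
Let $\alpha>1-1/(pp')$, and let $L$ be regular and admissible. Then every
minimizer belongs to $\W^{1,r}$, where $r=p(p-1)/(\alpha p-1)$.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{ssec:reg}. Here $(p-1)/r=1/p'-\beta$ and
$p<r<1/\beta$. By \eqref{eq:point},
\begin{equation}\label{eq:boot}
|v|\le C\bigl(1+|w|+|P|^{p'-1}+(|g||w|)^{1/p}\bigr).
\end{equation}
Since $g\in\L^{p'}$ and $P=A-I_+g$, Proposition~\ref{prop:I} gives
$|P|^{p'-1}\in\L^r$. If $v\in\L^\sigma$ with $p\le\sigma<r$, the same
proposition and H\"older's inequality give
\[
\bigl\|(|g||w|)^{1/p}\bigr\|_{\L^{\tilde\sigma}}\le C\|v\|_{\L^\sigma}^{1/p},
\qquad\frac1{\tilde\sigma}=\frac1r+\frac1p\Bigl(\frac1\sigma-\frac1r\Bigr),
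\]
with $C$ independent of $\sigma$. By \eqref{eq:boot}, we may then replace
$1/\sigma$ by $\max\{1/\sigma-\beta,1/\tilde\sigma\}$. Iteration shows that
$v\in\L^\sigma$ for all $\sigma<r$, and hence $w\in\L^r$. As
$\tilde\sigma>\sigma$, inequality \eqref{eq:boot} now yields
$\|v\|_{\L^\sigma}\le C(1+\|v\|_{\L^\sigma}^{1/p})$ uniformly for
$p\le\sigma<r$. These norms are therefore bounded, and $v\in\L^r$.
\end{proof}

\begin{remark}
The polynomial bounds of \cite[Proposition~3.5]{BOT1}, which are sufficient
for regularity, are much more restrictive than regularity itself. They give
$|g|\le C(1+|v|+|w|)^{p-1}$, so \eqref{eq:point} yields
$|v|\le C(1+|w|+|P|^{p'-1})$ for admissible $L$. Each application of
Proposition~\ref{prop:I} then lowers the reciprocal integrability exponent of
$v$ by a fixed amount, and minimizers are Lipschitz for every $\alpha$. Our
singular examples therefore do not satisfy those bounds.
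\end{remark}

\section{An Illustrative Example}\label{sec:ex}

We finish with an explicit singular minimizer, which shows that the exponent
$r$ of Proposition~\ref{prop:int} cannot be increased. Let
$\alpha>1-1/(pp')$, and choose
\[
\beta<\gamma<1/r,\qquad\beta+\gamma(p-1)<\delta<1/p' .
\]
Let $\chi:[a,b]\to[0,1]$ be smooth, equal to $0$ near $a$ and to $1$ near $b$.
Take $K=\{b\}$, $q=p'$, and
\[
v(t)=\chi(t)(b-t)^{-\gamma}\in\L^p,\qquad g(t)=(b-t)^{-\delta}\in\L^{p'} .
\]
With $\kappa(x)=\Gamma(x)/\Gamma(x+\beta)$, Euler's beta integral gives
\[
I_+g(t)=\kappa(1-\delta)(b-t)^{\beta-\delta},\qquad
w(t)\sim\kappa(\gamma-\beta)(b-t)^{\beta-\gamma}\quad\text{as }t\to b .
\]
Moreover, $\Phi'(v)=o((b-t)^{\beta-\delta})$. Hence
\[
gw-Qv\sim\bigl(\kappa(\gamma-\beta)-\kappa(1-\delta)\bigr)
(b-t)^{\beta-\gamma-\delta},\qquad1+g+Q\sim(b-t)^{-\delta}.
\]
The coefficient is positive, because $\kappa$ is strictly decreasing on
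$(0,\infty)$ and $\gamma-\beta<1/p<1-\delta$. Since $\gamma>\beta$, condition
\eqref{eq:escape} holds.

By Lemma~\ref{lem:real}, the Lagrangian \eqref{eq:Lag} is smooth, convex and
regular, with $L\ge|x_3|^p$. So all hypotheses of \cite[Theorem~3.3]{BOT1}
hold on $\W^{1,p}_a$, and the unique minimizer satisfies
\[
u(t)=u(b)-\frac{(b-t)^{1-\gamma}}{1-\gamma}\quad\text{near }b .
\]
Given $\sigma>r$, we may take $\gamma\ge1/\sigma$, and then
$u\notin\W^{1,\sigma}$.

For instance, let $p=2$ and $\alpha=9/10$. Every minimizer of a regular
admissible Lagrangian then lies in $\W^{1,5/2}$ and has a singular set of
dimension at most $3/5$. Neither number can be improved.

\end{document}
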